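# The Direction of Causal Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

The five axioms given by Galles and Pearl for deterministic causal irrelevance are unchanged, as a list, when cause and effect are exchanged. This paper asks whether the symmetry belongs to causal irrelevance itself. Does every causal theory have a *mirror*, a theory in which $X$ is irrelevant to $Y$ given $Z$ exactly when $Y$ is irrelevant to $X$ given $Z$ in the original? Mirrors exist for recursive theories, linear theories, and continuously differentiable theories with nonsingular equilibria. We show that in general they do not. We give an axiom on nine variables that holds in every causal theory, and whose mirror image fails in a finite theory with feedback. We also construct a theory without a mirror from AND and OR gates alone. Finally, suppose that variables are bit strings and mechanisms are drawn from a composition-closed class of Boolean functions containing the constants. Then mirrors are guaranteed exactly when the class consists only of affine functions, only of conjunctions, or only of disjunctions.

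## 1 Introduction

In [Galles and Pearl, 1997], statements of the form "with $Z$ held fixed, no change in $X$ can alter $Y$" were given a semantics in structural equations and shown to obey five axioms. Since such statements are not symmetric in $X$ and $Y$, decomposition and intersection each split into a left and a right version. Under the deterministic definition, both versions of both properties are sound. The fifth axiom, strong union, treats the two sides alike. The same symmetry governs path interception in directed graphs [Paz *et al.*, 1996], where it has a simple explanation: the arrows of a graph can be turned around.

Structural equations cannot be turned around, and the left and right axioms have different proofs. We may therefore ask whether their agreement is an accident. Suppose a laboratory has recorded which variables can affect which others under each choice of controls, but has lost the note saying whether the rows of its tables are the manipulated variables or the measured ones. Could the tables themselves settle the matter? They contain no numerical values, and we assume nothing about the mechanisms except that each experiment has a unique outcome.

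We show that they sometimes can. There are patterns of irrelevance that a causal theory can produce, but whose reversal no causal theory can produce, whatever its domains, mechanisms, or hidden variables. Consequently, no sound system of axioms that treats cause and effect alike is complete, and no graphical representation that is closed under reversal captures exactly the valid sentences. The phenomenon requires both feedback and nonlinearity, but it does not require opposing effects that cancel.

We know of no earlier treatment of this question. The closest work is [Bonet, 2001], which adds axioms of irrelevance, gives complete calculi for recursive theories, and exhibits a feedback theory whose irrelevances no recursive theory shares. That example has a mirror, being a relay theory in the sense of Section 3.2. In network coding, linear solutions can be reversed by transposition (see [Raja *et al.*, 2009]), while some nonlinear solutions cannot [Dougherty and Zeger, 2006, Riis, 2007]. Those results suggested our question, but their obstruction comes from limited capacities in acyclic networks. Here capacities are unlimited, and every acyclic theory has a mirror. In [Coecke and Lal, 2012], a direction of time is obtained by showing that Bayesian inversion can turn a non-signaling device into a signaling one. That result concerns one way of reversing a device, whereas we exclude all ways.

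Section 2 defines mirrors, and Section 3 identifies theories that have them. Section 4 presents an axiom that holds in only one direction. Section 5 constructs a monotone theory without a mirror and completes the classification of Boolean mechanisms.

## 2 Causal Theories and Their Mirrors

We use the framework of [Galles and Pearl, 1997], omitting the distribution of the disturbances, which plays no role here.

**Definition 1** (Causal Theory) *A causal theory $T$ consists of a finite set $V$ of variables with nonempty domains and, for each $X\in V$, an equation that gives $X$ as a function $f_X$ of the other variables and a disturbance $u$. The subtheory $T_w$ replaces the equations of a set $W$ by $W=w$. The variables of $W$ are then* held, *and the others are* free. *Every subtheory must have exactly one solution for each $u$. The value of $Y$ in that solution is written $Y_w(u)$.*

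Constant mechanisms are allowed. The graph of $T$ has an arrow from $X$ to $Y$ if $f_Y$ depends on $X$, and $T$ is *recursive* if its graph is acyclic. Uniqueness implies *Composition*: holding a free variable at the value it already has does not change the solution.

**Definition 2** (Causal Irrelevance) *For disjoint sets $X,Z,Y$, the statement $CI_T(X,Z,Y)$ means that $Y_{xw}(u)=Y_{x'w}(u)$ for every $W\supseteq Z$ disjoint from $X$ and all $x,x',w,u$.*

Every irrelevance of $T$ is inherited by its subtheories. A variant of the definition, used in [Bonet, 2001], forbids holding members of $Y$. The two agree when $Y$ is a single variable, and our negative results use only statements of that kind.

**Lemma 1** *$CI_T(X,Z,Y)$ holds iff $CI_T(A,Z,B)$ holds for all $A\in X$ and $B\in Y$.*

**Proof:** For "if," change the members of $X$ one at a time. For "only if," take two experiments that differ only in the value assigned to $A$. By Composition, in each of them we may hold the remaining members of $X$ at the values they have. Now apply $CI_T(X,Z,Y)$. □

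For distinct variables $X,Y$ and a set $S$ containing neither, write $X\leadsto_S Y$ if changing $X$ changes $Y$ in some experiment whose free variables all lie in $S\cup\{Y\}$. We call this a *relevance*. It is the negation of $CI_T(X,V\setminus(S\cup\{X,Y\}),Y)$, so by Lemma 1 the relevances determine $CI_T$.

**Definition 3** (Mirror) *A theory $T^*$ on the same variables as $T$, with arbitrary domains and disturbances, is a mirror of $T$ if, for all disjoint $X,Z,Y$,*

$$CI_{T^*}(X,Z,Y)\iff CI_T(Y,Z,X).$$

Read: every influence of $T$ runs backward in $T^*$, under the same controls, and $T^*$ has no other influences.

Allowing $T^*$ extra variables would not make mirrors easier to find. To eliminate them, let the disturbance specify which extra variables are held, and at what values. For $X\in V$, let $f'_X$ be the value of $X$ when the rest of $V$ is held. An assignment $v$ to $V$ determines a unique solution $h(v)$ for the free extra variables. By uniqueness, $v$ satisfies the new equation for $X$ iff $(v,h(v))$ satisfies the old one. Hence the functions $f'_X$ form a theory on $V$ with the same irrelevances among the members of $V$.

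## 3 Theories That Have Mirrors

### 3.1 Four Sufficient Conditions

A theory is *linear* if its domains are finite-dimensional vector spaces over one field and its mechanisms are affine for each $u$.

It is *regular* if its domains are Euclidean spaces, its mechanisms are continuously differentiable for each $u$, and $I-J_{FF}$ is invertible at every solution of every subtheory. Here $J$ is the Jacobian of the mechanisms and $F$ is the set of free variables.

It is *disjunctive* if its variables are bit strings and, for each $u$, every bit is a constant or a disjunction of bits of other variables. *Conjunctive* theories are defined in the same way.

**Theorem 1** *A causal theory has a mirror if it is (i) recursive, (ii) disjunctive or conjunctive, (iii) linear, or (iv) regular.*

This theorem marks out where a counterexample can lie. Part (i) rests on the idea of the "fragments" in [Bonet, 2001], and part (iii) is the classical transposition argument.

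### 3.2 Proof of Theorem 1

We first show that a mirror can be built one relevance at a time.

**Lemma 2** *Suppose that each relevance of $T$ holds in some theory that has a mirror and has no relevances beyond those of $T$. Then $T$ has a mirror.*

**Proof:** Form the product of these finitely many mirrors. Its values and disturbances are tuples, and its equations act componentwise. A relevance holds in the product iff it holds in some factor. □

A *route* is a sequence $W_0,\dots,W_k$ of variables in which consecutive terms differ. Its *relay theory* gives $W_i$ one bit for position $i$. Bit $0$ is constant, and each later bit copies its predecessor. Variables off the route have a single value.

In a relay theory, $P\leadsto_S Q$ iff the route has a segment from $P$ to $Q$ whose interior terms all lie in $S$. The reversed route therefore gives a mirror. Call a route *live* in $T$ if all relevances of its relay theory hold in $T$. By Lemma 2, it suffices in parts (i) and (ii) to carry each relevance on a live route.

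**(i)** Let $X\leadsto_S Y$, with $S$ minimal. Fix $u$, values for the variables outside $S\cup\{X,Y\}$, and $x,x'$ that give $Y$ different values $y,y'$. By minimality, $X$ has no effect on $Y$ once any member of $S$ is held. Each member of $S$ must therefore be an ancestor of $Y$ and, by Composition, must take different values under $x$ and $x'$.

List the variables in causal order as $X=W_0,W_1,\dots,W_k=Y$. Let $w_i$ and $w'_i$ be their values under $x$ and $x'$. We claim that $W_i$ affects $W_j$ whenever $i<j$.

This is clear for $i=0$. For $i\ge1$, hold $X=x'$ and change $W_i$ from $w'_i$ to $w_i$. Since $Y_{x'w_i}=Y_{xw_i}=y$, the claim holds for $j=k$. If $j<k$ and $W_j$ kept the value $w'_j$, then

$$y=Y_{x'w_i}=Y_{x'w_iw'_j}=Y_{xw_iw'_j}=Y_{xw'_j}=Y_{x'w'_j}=y',$$

a contradiction. These steps use minimality and Composition, the fourth also using that $W_i$ precedes $W_j$.

Variables before $W_i$ do not change and those after $W_j$ cannot affect $W_j$, so all of them can be held. Thus the route $W_0,\dots,W_k$ is live.

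**(ii)** Consider a disjunctive theory and fix $u$. Call a bit a *source* if it is held at 1, or is free and has the constant equation 1. Set a bit to 1 exactly when it is a source or can be reached from a source through free bits. This gives a solution, and hence the unique solution.

Suppose that changing $X$ turns a bit $b$ of $Y$ from 0 to 1. Then a path $b_0,\dots,b_k=b$ leads from a bit of $X$ through free bits. Moreover, no free constant-1 bit reaches $b$ through free bits. Let $W_i$ be the variable containing $b_i$.

Take a segment $W_i,\dots,W_j$ in which $W_i$ does not recur. Free only $W_{i+1},\dots,W_j$ and hold all other bits at 0. Then $b_j=0$, since a constant-1 bit reaching $b_j$ would have reached $b$. Changing $b_i$ to 1 makes $b_j=1$. The route is therefore live.

The conjunctive case follows by complementing every bit.

**(iii)** Fix $u$ and write the equations as $v=\Lambda v+c$. Unique solvability says that $I-\Lambda_{FF}$ is invertible for every set $F$ of variables. Free exactly $S\cup\{Y\}$ and eliminate $S$. The resulting coefficient of $Y$ is an invertible Schur complement, so $X$ affects $Y$ iff

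$$\Lambda_{YX}+\Lambda_{YS}(I-\Lambda_{SS})^{-1}\Lambda_{SX}\neq0.$$

Transposing $\Lambda$ preserves unique solvability, and it exchanges $X$ and $Y$ in this condition. Doing so for every $u$ gives a mirror.

**(iv)** By uniqueness and the implicit function theorem, solutions are continuously differentiable in the held values. Suppose that $X$ affects $Y$ with free set $F$. Then the derivative of $Y$ with respect to $X$ is nonzero at some solution $v$. Let $\Lambda$ be the Jacobian at $v$, with the rows of the variables outside $F$ replaced by zero.

For any set $F'$, the point $v$ also solves a subtheory with free set $F'\cap F$. Hence $I-\Lambda_{F'F'}$ is invertible, and $\Lambda$ defines a linear theory. In it, the response of a member of $F'\cap F$ to a held variable, with $F'$ free, is the corresponding derivative in $T$ at $v$, with $F'\cap F$ free. The other members of $F'$ are constant.

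This linear theory thus has the given relevance and none beyond those of $T$. Apply (iii) and Lemma 2. □

## 4 An Axiom That Holds in One Direction

### 4.1 The Axiom and Its Mirror Image

Let $H$ be the following graph on nine variables, and let $H^r$ be $H$ with its arrows reversed.

| Variable | $X$ | $K$ | $L$ | $M$ | $A$ | $B$ | $C$ | $D$ | $Y$ |
|---|---|---|---|---|---|---|---|---|---|
| Parents | none | $X$ | $K,M$ | $K,L$ | $X,L,B$ | $C,D$ | $X,M,A,D$ | $L,C$ | $A,B$ |

Write $Gr(H)$ for the conjunction of the statements $CI(P,V\setminus\{P,Q\},Q)$ over all arrows $P\to Q$ missing from $H$. It says that each mechanism depends at most on the listed parents.

**Theorem 2** *The following sentence holds in every causal theory on these nine variables:*

**4.1** $\;Gr(H)\ \&\ CI(X,C,D)\ \&\ CI(K,A,B)\ \&\ CI(X,M,Y)\ \&\ CI(L,M,Y)\Longrightarrow CI(X,\emptyset,Y)$

*Its mirror image, however, fails in a theory $T_9$ with finite domains:*

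**4.2** $\;Gr(H^r)\ \&\ CI(D,C,X)\ \&\ CI(B,A,K)\ \&\ CI(Y,M,X)\ \&\ CI(Y,M,L)\Longrightarrow CI(Y,\emptyset,X)$

*In particular, $T_9$ has no mirror.*

### 4.2 Proof of Property 4.1

Subtheories inherit the premises, so it suffices to prove $Y_x(u)=Y_{x'}(u)$. Fix $u$. Unprimed letters denote the solution under $X=x$, and primed letters the solution under $X=x'$. Whenever $L$ and $M$ are both free, their values are determined by that of $K$.

First hold $C$ at an arbitrary value $\tilde c$. Changing $x$ to $x'$ changes $L$ from $l$ to $l'$, so $CI(X,C,D)$ gives

$$f_D(l,\tilde c)=f_D(l',\tilde c)\quad\text{for all }\tilde c. \tag{1}$$

Next hold $X=x$, $A=a$ and $K=k$, which leaves the unprimed solution in place. Change $K$ to $k'$. Then $(L,M)$ becomes $(l',m')$, while $B$ stays at $b$ by $CI(K,A,B)$. The new values $\tilde c,\tilde d$ of $C,D$ satisfy

$$b=f_B(\tilde c,\tilde d),\qquad \tilde c=f_C(x,m',a,\tilde d),\qquad \tilde d=f_D(l',\tilde c)=f_D(l,\tilde c),$$

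where the last equality is Eq. (1).

We also have $a=f_A(x,l,b)$ and $y=f_Y(a,b)$. Hence $(k,a,b,\tilde c,\tilde d,y)$ solves the subtheory that holds $X=x$, $L=l$ and $M=m'$. By uniqueness, $Y_{xlm'}=y$.

By Lemma 1, the last two premises give $CI(\{X,L\},M,Y)$. With Composition, this yields

$$y=Y_{xlm'}=Y_{x'l'm'}=y'. \qquad\square$$

### 4.3 Counterexample to Property 4.2

The theory $T_9$ has the equations below. Brackets denote truth values. All components are bits, except that $l_1,m_1\in\{-1,0,1\}$.

$$\begin{aligned}
y&=0 & (l_1,l_2)&=(a_2-d_2,\ m_2)\\
(a_1,a_2)&=(y,\ c_1) & (m_1,m_2)&=(l_1,\ c_3)\\
(b_1,b_2)&=(a_1,\ y) & k&=[\,m_1+l_2\ge1\,]\\
(c_1,c_2,c_3)&=(d_1,\ b_1,\ d_3) & x&=k\wedge[\,a_2=c_3\,]\\
(d_1,d_2,d_3)&=(b_2,\ c_2,\ b_1)
\end{aligned}$$

The dependencies among components are acyclic, so every subtheory has a unique solution. The graph on the variables is $H^r$. Three copies of $y$ are made:

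$$y\to b_2\to d_1\to c_1\to a_2,\qquad y\to a_1\to b_1\to c_2\to d_2,\qquad y\to a_1\to b_1\to d_3\to c_3.$$

When $K,L,M$ are free,

$$k=[\,a_2-d_2+c_3\ge1\,]. \tag{2}$$

We check the remaining premises, allowing any additional variables to be held.

**$CI(D,C,X)$.** With $C$ held, $D$ can reach $X$ only along $d_2\to l_1\to m_1\to k\to x$. If this path is free, Eq. (2) gives $x=a_2\wedge c_3$, which does not depend on $D$.

**$CI(B,A,K)$.** With $A$ held, $B$ can reach $K$ only along

$$b_1\to c_2\to d_2\to l_1\to m_1\to k\quad\text{and}\quad b_1\to d_3\to c_3\to m_2\to l_2\to k.$$

Holding any of $C,D,L,M,K$ blocks both paths. Otherwise $d_2=c_3=b_1$, and Eq. (2) gives $k=a_2$.

**$CI(Y,M,L)$ and $CI(Y,M,X)$.** With $M$ held, neither $l_2$ nor $k$ depends on $Y$. Each of the three copies of $y$ passes through all of $A,B,C,D$. If one of these variables is held, none of $a_2,d_2,c_3$ depends on $Y$. Otherwise all three equal $y$. In either case, $a_2-d_2$ and $[a_2=c_3]$ do not depend on $Y$.

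Finally, when only $Y$ is held we have $a_2=d_2=c_3=y$, and so $x=y$. The conclusion of 4.2 fails. A mirror of $T_9$ would violate 4.1, so none exists. □

### 4.4 Why Reversal Fails

The function $g(p,q,r)=[p-q+r\ge1]$ in Eq. (2) satisfies the identities of [Pixley, 1963]:

$$g(t,t,r)=r,\qquad g(r,t,t)=r,\qquad g(t,r,t)=t.$$

It ignores a common change in its first two arguments, or in its last two. It also ignores its middle argument, provided the outer two agree. A linear function with these three properties is constant, but $g$ is not.

The proviso is what cannot be reversed. A mechanism that combines signals may ignore one of them only while others agree. In the opposite direction the signal is distributed, and a value that does not change is unchanged for every mechanism that reads it. Eq. (1) uses exactly this fact.

**Corollary 1** *No sound set of sentences that is closed under exchanging cause and effect implies 4.1. Moreover, let $\mathcal K$ be any class of ternary relations closed under exchanging the first and third arguments. The Horn sentences true throughout $\mathcal K$ are not exactly those true in all causal theories.*

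**Proof:** In either case, accepting 4.1 entails accepting 4.2. □

The first claim applies to the five axioms of Galles and Pearl, and the second to their proposal to test sentences on directed graphs. That this particular test fails under feedback can already be seen from Bonet's example. The corollary shows that no symmetric enrichment of graphs can repair it.

## 5 Monotone Theories

### 5.1 Classification of Boolean Mechanisms

The theory $T_9$ relies on subtraction, so one might expect mirrors to return when all effects have the same sign. They do not.

**Theorem 3** *There is a theory without a mirror whose variables are bit strings and whose mechanisms are built from constants, AND and OR. It still has no mirror when bits are replaced by real numbers, AND by minimum, and OR by maximum.*

The real version is monotone, piecewise linear and Lipschitz. Thus the regularity in Theorem 1(iv) cannot be replaced by Lipschitz continuity.

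A *clone* is a class of Boolean functions that contains the projections and is closed under composition. A *$\mathcal C$-theory* is a causal theory whose variables are bit strings, each bit being given, for each $u$, by a function in $\mathcal C$ of the bits of other variables.

**Theorem 4** *Let $\mathcal C$ be a clone containing both constants. Every $\mathcal C$-theory has a mirror iff $\mathcal C$ consists only of affine functions, only of conjunctions, or only of disjunctions, with constants counted in each class.*

**Proof:** By the classification in [Post, 1941], a clone containing both constants either lies within one of these three classes or contains AND and OR. Theorem 1 covers the first case, and Theorem 3 the second. □

It remains to prove Theorem 3.

### 5.2 The Construction

For five bits, let $\theta_k$ be 1 when at least $k$ of them are 1. For $p,q\in\{0,1\}^5$, define

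$$\Phi(p,q)=\theta_4(q)\vee\big(\theta_2(q)\wedge\theta_3(p)\big).$$

This function has two properties.

**5.1** If four of the $q_j$ have a common value, then $\Phi$ has that value.

**5.2** If $p_j=q_j$ for four indices $j$, then $\Phi=\theta_3(p)$.

The first is immediate. For the second, let $k$ of the four pairs be equal to 1. If $k\le1$, both sides are 0. If $k\ge2$, then $\theta_2(q)=1$, and $\theta_4(q)=1$ forces $k\ge3$ and hence $\theta_3(p)=1$. Both properties extend to the reals, because thresholding commutes with minimum and maximum. Everything below applies to both versions.

We build an acyclic circuit whose gates are labeled by variables. The value of a variable is the tuple of outputs of its gates, so holding a variable holds all of them. The circuit starts at a constant gate labeled $X$. One gate, labeled $E$, computes $\Phi$. Every other gate copies its input.

For $i=1,\dots,5$, lay out the following chains of gates.

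| Chain | Fed by | Labels, in order | Feeds |
|---|---|---|---|
| Stem $i$ | $X$ | $A_i$; $N$; $C_j$ for each $j\ne i$ | its two branches |
| First branch $i$ | stem $i$ | $C_i$; the pair $A_j,B_j$ for each $j\ne i$ | input $p_i$ of $\Phi$ |
| Second branch $i$ | stem $i$ | $B_i$ | input $q_i$ of $\Phi$ |

Let $\alpha_i$ and $\nu_i$ be the gates labeled $A_i$ and $N$ on stem $i$. Insert into every wire laid so far a gate with a new label, and call these labels $R_1,\dots,R_m$. Then attach to $E$ a *tail*, a chain labeled

$$R_1,\dots,R_m,\ O,\ A_1,B_1,\dots,A_5,B_5,\ Y.$$

Finally, insert two gates with new labels into each wire of the tail, including the wire leaving $E$. Call the resulting theory $T_+$. Its subtheories have unique solutions because the circuit is acyclic.

The inserted gates make the circuit *sparse*: at most one wire joins any two variables, in either direction, and no three variables are pairwise joined. Indeed, the labels inserted last lie on no triangle, and every wire not involving them joins some $R_k$ to a label that is not an $R_k$.

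**Lemma 3** *In $T_+$, $X$ affects $Y$, and for each $i$,*

$$CI(A_i,B_i,O)\qquad\text{and}\qquad CI(N,C_i,Y).$$

**Proof:** If only $X$ is held, every gate carries its value, so $X$ affects $Y$.

Hold $B_i$, and possibly other variables, and change $A_i$. Every gate labeled $A_i$ other than $\alpha_i$ is followed in its chain by one labeled $B_i$. Second branch $i$ is also blocked. The change can therefore reach $O$ only from $\alpha_i$, through first branch $i$, $E$ and the tail.

If this path is free, then so are $N$, all $C_j$, all $R_k$, and all $A_j,B_j$ with $j\ne i$. Hence the four inputs $q_j$ with $j\ne i$ all equal the value of $X$. By 5.1, $\Phi$ does not change.

Now hold $C_i$, and possibly other variables, and change $N$. First branch $i$ is blocked, as is every stem $j\ne i$ beyond $\nu_j$. Only the input $q_i$ can change, and the change must travel from $\nu_i$ through second branch $i$, $E$ and the whole tail.

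If this path is free, then so are all $R_k$, all $A_j,B_j$, and all $C_j$ with $j\ne i$. Both branches of each stem $j\ne i$ are then free, so $p_j=q_j$. By 5.2, $\Phi$ does not change. □

### 5.3 Proof That No Mirror Exists

A mirror is not required to resemble the circuit. The next lemma shows that sparseness forces it to do so.

**Lemma 4** (Wiring) *Take a sparse diagram of labeled gates and wires. Suppose that a theory on its labels satisfies the following conditions.*

*(a) $f_Q$ depends on $P$ only if a wire leads from $P$ to $Q$.*

*(b) If wires lead from $P$ to $Q$ and from $Q$ to $W$ without sharing a gate, then $CI(P,V\setminus\{P,Q,W\},W)$.*

*Fix $u$. Then each wire can be assigned a* signal, *a function of the value of the variable it leaves, with two properties. A free variable is a function of the signals entering its gates. If a gate has a free label, each signal leaving that gate is a function of the signals entering that gate. These functions are the same in all experiments.*

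**Proof:** Consider a wire $e$ from $Q$ to $W$. Call two values of $Q$ equivalent if $f_W$ agrees on them for all values of its other arguments. The signal on $e$ is the equivalence class of the value of $Q$. Replacing arguments by equivalent ones, one at a time, proves the first property.

Suppose that a wire from $P$ enters a gate of $Q$ other than the one that $e$ leaves. Free only $Q$ and $W$. By sparseness, $W$ is not an argument of $f_Q$, and $f_Q$ and $f_W$ have no argument in common. Condition (b) therefore gives

$$f_W(f_Q(p,z),z')=f_W(f_Q(p',z),z')$$

for all $p,p'$ and all values $z,z'$ of the remaining arguments. So the class of $f_Q(p,z)$ does not depend on $p$. Together with the first property, this proves the second. □

Suppose that $T^*$ is a mirror of $T_+$. Reverse every wire of the circuit. Then $T^*$ satisfies (a) for the reversed diagram.

It also satisfies (b). For suppose that in $T_+$ the wires $W\to Q$ and $Q\to P$ share no gate. By sparseness, $P$ does not read $W$, and the one gate of $Q$ that it reads receives no wire from $W$ or $P$. So $W$ cannot affect $P$ when only $Q$ and $P$ are free.

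By Lemma 3, $T^*$ satisfies, for each $i$,

$$CI(Y,C_i,N)\qquad\text{and}\qquad CI(O,B_i,A_i), \tag{3}$$

and $Y$ affects $X$ in some subtheory. That subtheory inherits (a), (b) and Eq. (3), so we may replace $T^*$ by it. Fix $u$ and values $y,y'$ whose solutions $s,s'$ differ at $X$.

Signals now run from $Y$ along the tail to $E$. From there they spread into the ten branches, merge in pairs, and follow the five stems to $X$.

Fix $i$. Let $\pi$ and $\kappa$ be the signals that the first and second branches deliver to stem $i$ in $s$. Let $\pi'$ and $\kappa'$ be those delivered in $s'$. While stem $i$ is free, the signal leaving $\alpha_i$ is a fixed function $h$ of the two delivered signals, and it is determined by the signal leaving $\nu_i$. Stem $i$ is free in both of the following experiments.

**First experiment.** Hold $C_i$ at its value in $s$, and change $Y$ from $y$ to $y'$. Before the change, the solution is $s$.

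After the change, the first branch still delivers $\pi$, since that signal is determined by $C_i$. The second branch delivers $\kappa'$, since the path from $Y$ through that branch has no label $C_i$. By Eq. (3), $N$ is unchanged, and so is the signal leaving $\nu_i$. Hence

$$h(\pi,\kappa)=h(\pi,\kappa').$$

**Second experiment.** Hold $Y$, $B_i$ and $O$ at their values in $s'$, and change $O$ to its value in $s$. Before the change, the solution is $s'$.

After the change, the second branch still delivers $\kappa'$, since that signal is determined by $B_i$. The first branch delivers $\pi$, since every gate after $O$ on the path through that branch is free. By Eq. (3), $A_i$ is unchanged. Hence

$$h(\pi,\kappa')=h(\pi',\kappa').$$

The signal leaving $\alpha_i$ is therefore the same in $s$ and $s'$, for each $i$. So all five signals entering $X$ agree, and $X$ has the same value in $s$ and $s'$. This contradiction proves Theorem 3. □

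## 6 Conclusions

Can the direction of causation be recovered from a record of what affects what? If the recorded system is recursive, linear, or regular, it cannot: the transposed record belongs to another causal theory. With nonlinear feedback it sometimes can, because causal irrelevance obeys laws whose mirror images are false.

The theories that show this are ordinary acyclic circuits. Their feedback arises only because several signals are manipulated together as one variable. For Boolean mechanisms with constants, Theorem 4 locates the boundary exactly: AND alone and OR alone each guarantee a mirror, while the two together do not.

Two questions remain open. We do not know whether nine is the least number of variables in a theory without a mirror. Nor do we know whether such a theory exists when every variable is a single bit.
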